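\documentclass[onecolumn,11pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Universality and Phase Transitions in Partly--Synchronized Networks
with Static Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of binary nodes with static symmetric weights and heat--bath rates
is reversible if it is updated one node at a time, and also if all nodes are
updated at once. We prove that between these limits, when each node is
updated independently with probability $\rho\in(0,1)$ at each step, such
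networks are universal. Given a probabilistic cellular automaton with a
finite alphabet on a graph of bounded degree, a positive temperature and a
compact set of values of $\rho$ in $(0,1)$, we construct an Ising model with
pair couplings and fields that reproduces the automaton. The error per site
and step is as small as desired at all times, and the overhead in space and
time is constant. One network can run different prescribed automata on
finitely many disjoint compact sets of $\rho$. Using theorems of G\'acs and
Toom, we obtain periodic finite--range Ising \emph{chains} that pass between
ergodicity and phase coexistence any prescribed number of times as $\rho$ is
varied, and planar models that oscillate forever. The weights are designed
for the purpose and are very heterogeneous. The mechanism is a frustrated
triangle of nodes, which partial synchronization turns into a one--way
coupling.
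\end{abstract}

\section{Introduction and definition of the model}

Networks of binary units with symmetric weights describe magnets, associative
memories and Boltzmann machines, and their dynamics is severely constrained.
Without noise, they reach a fixed point under sequential updating \cite{hopf}
and a cycle of length at most two under parallel updating \cite{goles}. With
heat--bath noise, both random sequential and parallel updating satisfy
detailed balance \cite{little,peretto}. Models of directed itinerancy,
sustained rhythms or chaos therefore usually include another ingredient, such
as asymmetric or time--dependent weights.

Marro, Torres, Cortes and Wemmenhove \cite{marro} asked how the behavior of a
weighted network depends on the fraction $\rho$ of nodes that are updated
together. They noted that detailed balance is lost in general, yet found
$\rho$ to be essentially irrelevant for static Hebbian weights. With weights
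depressed by the activity, they found chaos and itinerancy that can be
switched on and off by tuning $\rho$; see also \cite{torres}. This leaves
open what partial synchronization can do by itself, and how much control the
single number $\rho$ can exert.

We show here that, if auxiliary nodes, thresholds and a constant slowdown are
allowed, static symmetric weights can approximate any local stochastic
dynamics with finitely many states per site, for $\rho$ in any compact subset
of $(0,1)$. Moreover, $\rho$ can select among any finite list of such
dynamics. The approximation is strong enough to transfer results about
infinite systems over infinite times. It gives, in particular, phase
transitions driven by $\rho$ in one dimension at positive temperature.

Consider finitely or countably many nodes with activities
$\sigma_i\in\{0,1\}$, weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, and thresholds
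$\theta_i$. Each node has finitely many neighbors. The energy and the local
fields are
\begin{equation}
H(\sigma)=-\sum_{i<j}w_{ij}\sigma_i\sigma_j-\sum_i\theta_i\sigma_i,
\qquad h_i(\sigma)=\sum_jw_{ij}\sigma_j+\theta_i .
\label{H}
\end{equation}
In the variables $2\sigma_i-1$ this is an Ising model with pair couplings and
fields. At each time $t$, every node is \emph{selected} independently with
probability $\rho$. Unselected nodes keep their values, and a selected node
takes the value
\begin{equation}
\sigma_i(t+1)=\one\{U_{i,t}<\varphi(h_i(\sigma(t)))\},\qquad
\varphi(h)=(1+e^{-\beta h})^{-1}.
\label{dyn}
\end{equation}
Here $0<\beta<\infty$ and the $U_{i,t}$ are independent and uniform on
$[0,1]$. The selections and the $U_{i,t}$ are called the \emph{noise}. The
rates are those of \cite{marro}, where exactly $\rho N$ of $N$ nodes are
selected. Independent selection, also known as $\alpha$--asynchronous
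updating \cite{fates}, is the local limit of that rule as $N\to\infty$, and
we use it throughout. The dynamics is \emph{ergodic} if its law converges
weakly to the same limit from every initial state.

The dynamics to be reproduced is a probabilistic cellular automaton, or
\emph{automaton} for short. It has a finite or countable set of sites $V$, a
finite alphabet $S$ and neighborhoods $N(x)\subset V$. Each neighborhood has
at most $\Delta$ sites, and each site belongs to at most $\Delta$
neighborhoods. Sites $x,y$ are \emph{adjacent} if $y\in N(x)$ or $x\in N(y)$,
and distances refer to this graph. From a configuration $\zeta\in S^V$, the
sites move simultaneously and independently, site $x$ taking the value
$\alpha$ with a probability $P_x(\alpha|\zeta)$ that depends only on the
restriction of $\zeta$ to $N(x)$. Deterministic rules are included.

We say that random configurations $X^0,X^1,\ldots\in S^V$ \emph{follow $P$
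within $\varepsilon$} if, for all $n,x,\alpha$, almost surely
\begin{equation}
\Bigl|\Pr\bigl(X^{n+1}_x=\alpha\bigm|X^0,\ldots,X^n,\,(X^{n+1}_y)_{y\neq x}
\bigr)-P_x(\alpha|X^n)\Bigr|\le\varepsilon .
\label{follow}
\end{equation}
The conditioning is on the whole history and on all other sites at the new
time. For a deterministic rule, successive conditioning shows that, given the
past, the rule is violated at $j$ specified sites with probability at most
$\varepsilon^j$.

\section{Some explicit networks}

We first record why the two familiar limits cannot be universal.

\begin{proposition}\label{ends}
Let a finite network \eqref{H} be updated either with $\rho=1$ or at one
uniformly chosen node per step. There are no function $X$ from configurations
to $\Z/3\Z$, integer $D\geq1$ and time $t$ such that
$X(\sigma(t+nD))$, $n\ge0$, follows the rule $\alpha\mapsto\alpha+1$ within
some $\varepsilon<1/2$.
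\end{proposition}

\begin{proof}
Both chains are irreducible, aperiodic and reversible. The reversible measure
is proportional to $e^{-\beta H}$ for single--node updating, and to
$\prod_ie^{\beta\theta_i\sigma_i}(1+e^{\beta h_i(\sigma)})$ for $\rho=1$
\cite{peretto}. As $n\to\infty$, the increments $+1$ and $-1$ therefore have
the same limiting probability, which is at most $1/2$.
\end{proof}

From now on $\rho$ lies in a fixed compact interval $J\subset(0,1)$, and
$q=1-\rho$. All estimates are uniform in $\rho\in J$.

Our building unit is a \emph{cell} with nodes $g,a,b,c,d_1,\ldots,d_m$. We
write $d_0=c$ and call $d_0,\ldots,d_m$ the \emph{outputs}. A cell has a
parameter $p\in(0,1/2]$ and receives an input bit $s$. Under the \emph{ideal
rules}, a selected node $i$ takes the value $\one\{U_{i,t}<f_i\}$, where
\begin{equation}
\begin{gathered}
f_a=(1-b)\,[\,c+(1-c)gp\,],\qquad f_b=(1-a)\,[\,c+(1-c)gp\,],\\
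f_g=s,\qquad f_c=ab,\qquad f_{d_j}=d_{j-1}\quad(1\le j\le m).
\end{gathered}
\label{ideal}
\end{equation}
Nodes $a$ and $b$ exclude each other, so the state $a=b=1$ that excites $c$
can only arise when they are updated together. If all nodes were always
updated together, an excited triangle $(a,b,c)$ would alternate forever
between $(1,1,0)$ and $(0,0,1)$. The cell thus needs some synchronization in
order to fire, and some lack of it in order to recover.

A \emph{circuit} is a collection of cells, each with an input
$s=\one\{\ell>0\}$, where $\ell$ is an affine function of finitely many
outputs of the circuit. We require that only finitely many values of $p$
occur, that only finitely many functions $\ell$ occur up to renaming the
variables, and that each output enters a bounded number of them. The wiring
of a circuit is directed and may contain loops. Nevertheless, symmetric
weights can implement it.

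\begin{lemma}\label{realize}
For every circuit, $\beta>0$ and $\eta>0$, there is an energy \eqref{H} on
the same nodes, with bounded weights and thresholds, such that
\begin{equation}
|\varphi(h_i(\sigma))-f_i(\sigma)|\le\eta
\quad\text{for all nodes $i$ and all configurations $\sigma$.}
\label{close}
\end{equation}
Two cells are coupled only if one of them reads an output of the other.
\end{lemma}

\begin{proof}
By rescaling we may take $\beta=1$. Subtracting a small constant from each
$\ell$, we may assume that $|\ell|$ is bounded away from zero, without
changing any input. Put $\vartheta=\log[p/(1-p)]$, and let $H$ be the sum
over cells of
\[
E\,ab-E_0\,c\,(a+b-\tfrac32)-\sum_{j=1}^mE_j\,d_j(d_{j-1}-\tfrac12)
-(a+b)\bigl(\vartheta-\lambda(1-g)\bigr)-G\,g\,\ell .
\]
Since $g$ is not an output, this has the form \eqref{H}. The fields are
\begin{align*}
h_g&=G\ell+\lambda(a+b),&
h_a&=-Eb+E_0c+\vartheta-\lambda(1-g),\\
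h_c&=E_0(a+b-\tfrac32)+E_1d_1+O(G),&
h_{d_j}&=E_j(d_{j-1}-\tfrac12)+E_{j+1}d_{j+1}+O(G).
\end{align*}
The field $h_b$ is analogous to $h_a$, and the term with index $m+1$ is
absent. The terms $O(G)$ are the reactions of the cells that read the output
in question. Choose $\lambda,G,E_m,\ldots,E_0,E$ in this order, each
sufficiently large compared with its predecessors. Then $h_i$ is as large and
positive as we wish when $f_i=1$, is as large and negative as we wish when
$f_i=0$, and equals $\vartheta$ when $f_i=p$.
\end{proof}

An output always feels a very strong field, so it is indifferent to being
read. Yet a weak signal at $g$ controls whether it fires. The energy needed
for this amplification is supplied by the simultaneous flip of $a$ and $b$.

Say that a \emph{slip} occurs at $(i,t)$ if $U_{i,t}$ is within $\eta$ of
$0$, $p$ or $1$. This has probability at most $4\eta$. By \eqref{close}, the
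true and the ideal updates agree wherever there is no slip.

Three elementary facts about an ideal cell will be useful.
\begin{itemize}
\item[(F1)] Select $a$ but not $b$. Next select $c$ but neither $a$ nor $b$.
Finally select $a$ and $b$, both with $U\ge1/2$, but not $c$. These steps
produce in turn $ab=0$, $c=0$ and $a=b=c=0$, whatever the state and the
input. Their probability is at least some $\gamma_0=\gamma_0(J)>0$.
\item[(F2)] If they are followed by selecting $g,d_1,\ldots,d_m$ one at a
time, the resulting state depends only on the input. Hence two copies of a
cell with the same noise and input agree after $t$ steps, except with
probability $O(e^{-\Omega(t)})$.
\item[(F3)] Let $p=1/2$ and $s\equiv1$. From any state, $c$ takes either
value five steps later with probability at least some $\gamma=\gamma(J)>0$.
Indeed, perform (F1), selecting $g$ in its last step. Then either fire $a,b$
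together and select $c$, or leave $c$ unselected twice.
\end{itemize}

A cell responds to its input unreliably and with a random delay. We now show
that the timing can be recovered from its mean response. We identify a
sequence with its generating function in $z$, write $*$ for convolution and
$\|\cdot\|_1$ for the sum of the absolute values of the coefficients, and put
$u_\rho(z)=\rho z/(1-qz)$.

\begin{lemma}\label{response}
There is a real rational function $\Gamma_\rho(z)$, independent of $p$ and
continuous in $\rho$ for the norm $\|\cdot\|_1$, with the following
properties. The function $z^{-3}\Gamma_\rho(z)$ is analytic and has no zeros
in a neighborhood of $|z|\le1$. The number $\mu(\rho)=\Gamma_\rho(1)$ is
positive and strictly increasing in $\rho$. An ideal cell with a
deterministic input $s(0),s(1),\ldots$ satisfies
\begin{equation}
\E d_j(t)=p^2\bigl[(u_\rho^j\Gamma_\rho*s)(t)+O(p)\bigr]+o(1),
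\qquad 0\le j\le m,
\label{lin}
\end{equation}
as $t\to\infty$. If $s\equiv0$, then $\E d_j(t)=o(1)$. The error terms are
uniform in $p$, the input and the initial state.
\end{lemma}

\begin{proof}
Let $A_t,B_t,C_t,e_t$ be the probabilities at time $t$ of the respective
events
\[
\{a=b=1\},\quad\{a=b=0,\,c=1\},\quad\{a=b=c=1\},\quad\{g=1,\,a=b=c=0\}.
\]
None of the first three can be reached in one step from a state with
$a\ne b$. Indeed, the inactive member of the pair stays inactive; if $c=1$
the active member stays active, and if $c=0$ then $c$ stays $0$. Inspection
of the states with $a=b$ gives the exact equations
\[
\begin{pmatrix}A_{t+1}\\B_{t+1}\\C_{t+1}\end{pmatrix}
=\mathsf T\begin{pmatrix}A_t\\B_t\\C_t\end{pmatrix}
+\begin{pmatrix}\rho^2p^2e_t\\0\\0\end{pmatrix},\qquad
\mathsf T=\begin{pmatrix}q^2&\rho^2&0\\ \rho^3&q^3&\rho^2q\\
\rho q^2&\rho^2q&q^3\end{pmatrix}.
\]
The row sums of $\mathsf T$ are $q^2+\rho^2$, $q^3+\rho^2$ and
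$q^2+\rho^2q$, all at most $1-2\rho q<1$. The same bound holds for the matrix
$\mathsf T'$ obtained by deleting the first row and column. We also have
\[
\E g(t+1)=q\E g(t)+\rho s(t),\qquad \E c(t+1)=q\E c(t)+\rho A_t,
\]
and $\E d_j(t+1)=q\E d_j(t)+\rho\E d_{j-1}(t)$. Up to a decaying initial
term, each of these three recursions is convolution with $u_\rho$. By
Cramer's rule, then,
$\E d_j=p^2(u_\rho^{j-1}\Gamma_\rho)*e+o(1)$, where
\[
\Gamma_\rho(z)=\rho^2z\,u_\rho(z)^2\,
\frac{\det(1-z\mathsf T')}{\det(1-z\mathsf T)} .
\]
Neither determinant vanishes for $|z|\le1$. The coefficients of $\Gamma_\rho$
are polynomials in $\rho$ and decay geometrically, uniformly on $J$, which
gives the continuity. Solving the stationary equations gives
\[
\mu(\rho)=\rho\left[1+q-\frac{\rho^2}{(1+2q)(1+2q^2)}\right]^{-1}.
\]
The bracket is positive and decreases with $\rho$.

Let $W_t$ be the probability that $(a,b,c)\neq(0,0,0)$. The state $(0,0,0)$
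is left with probability at most $2p$ per step, so (F1) gives
$W_{t+3}\le(1-\gamma_0)W_t+6p$. Thus $W_t=O(p)+o(1)$. Since
$0\le\E g(t)-e_t\le W_t$, we get $e=u_\rho*s+O(p)+o(1)$, and \eqref{lin}
follows. If $s\equiv0$, then $e_t\le\E g(t)\le q^t$, which gives the
remaining claim.
\end{proof}

Because $z^{-3}\Gamma_\rho$ has no zeros in the disk, a linear combination of
the outputs can undo the spread in time and leave a pure delay of three
steps.

\begin{lemma}\label{equalize}
For every $\kappa>0$ there are $\tau>0$ and finitely many real polynomials
such that, on each subinterval of $J$ of length at most $6\tau$, one of them,
$Q$, satisfies
\begin{equation}
\|Q(u_\rho)\Gamma_\rho-z^3\|_1\le\kappa/4 .
\label{eq}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho$. On an open disk centered at $0$ of radius slightly larger than
$1$, the function $z^3/\Gamma_\rho$ is analytic, and the M\"obius map
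$u_\rho$ is a bijection onto a disk with real center. Expand
$(z^3/\Gamma_\rho)\circ u_\rho^{-1}$ about that center. Its Taylor
polynomials $Q$ are real, and $Q(u_\rho)\Gamma_\rho\to z^3$ uniformly on some
disk of radius larger than $1$. By Cauchy's estimates, the convergence also
holds in $\|\cdot\|_1$. By continuity, one polynomial satisfies \eqref{eq} on
a neighborhood of $\rho$. Take a finite subcover of $J$, and let $6\tau$ be
smaller than its Lebesgue number.
\end{proof}

Let $m$ be the largest degree of these polynomials. A \emph{population} is a
set of $K$ cells with the same $p$ and the same input, together with one of
the polynomials, $Q(u)=\sum_jQ_ju^j$. With a bar denoting the average over
its cells, its two \emph{readings} are
\[
R=p^{-2}\sum_jQ_j\bar d_j,\qquad v=p^{-2}\bar c\ \ge0 .
\]
Given $\kappa,\nu,\kappa'>0$ and an integer $L\ge3$, the population
\emph{works at time} $t\ge L$ if the following hold.
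\begin{itemize}
\item[(W1)] If \eqref{eq} holds at the actual $\rho$, then
$|R(t)-s(t-3)|\le\kappa$.
\item[(W2)] If $s=1$ throughout $[t-L,t)$, then $|v(t)-\mu(\rho)|\le\nu$.
\item[(W3)] If $s=0$ throughout $[t-L,t)$, then $v(t)\le\kappa'$ and
$|R(t)|\le\kappa'$.
\end{itemize}

\begin{lemma}\label{pop}
Given $\kappa$, $\nu$ and the polynomials, there is $p$ such that for every
$\kappa'$ there is $L$ with the following property. Under \eqref{close}, from
any initial state and however its input depends on the past, a population
fails to work at a given time $t\ge L$ with probability
$O(e^{-\Omega(K)}+K\eta)$. The implied constants do not depend on $K$, $\eta$
or $t$.
\end{lemma}

\begin{proof}
Choose $p$ so that the terms $O(p)$ in \eqref{lin} contribute at most
$\min(\kappa,\nu)/4$ to the means of $R$ and $v$. Put
$\kappa''=\min(\kappa,\nu,\kappa')/4$. Choose $L\ge3$ so that, after $L$
steps, the terms $o(1)$ of Lemma~\ref{response} contribute at most $\kappa''$
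to these means.

Condition on the state at time $t-L$. For each of the $2^L$ deterministic
inputs on $[t-L,t)$, run the ideal rules with the actual noise. The $K$ cells
are then independent. By Hoeffding's inequality and a union bound, both
readings at time $t$ are within $\kappa''$ of their means for all $2^L$
inputs, except with probability $O(e^{-\Omega(K)})$. On this event all $2^L$
evolutions satisfy (W1)--(W3). The true evolution is one of them unless a
slip occurs, which has probability $O(K\eta)$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
Let $\beta,\varepsilon>0$, and let $I_0,I_1,\ldots,I_M$ be disjoint compact
subsets of $(0,1)$, where $I_0$ may be empty. Let $P^1,\ldots,P^M$ be
automata with the same sites, neighborhoods and alphabet. There are an
integer $D$ and a network \eqref{H} made of one finite block of nodes per
site, with weights only within blocks and between adjacent blocks, and there
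are functions $X_x\in S$ of the state of block $x$, such that the dynamics
\eqref{dyn} has the following properties.
\begin{itemize}
\item[\rm(a)] Let $\rho\in I_k$, $k\ge1$. For every initial state and every
$t\ge D$, the sequence $X(t),X(t+D),X(t+2D),\ldots$ follows $P^k$ within
$\varepsilon$.
\item[\rm(b)] Let $\rho\in I_k$, $k\ge1$. For every $\xi\in S^V$ there is an
initial law under which, for every $0\le t<D$, the sequence
$\xi,X(t),X(t+D),\ldots$ follows $P^k$ within $\varepsilon$.
\item[\rm(c)] If $V=\Z^d$ and the automata are translation invariant, then so
is the network, and its dynamics is ergodic for every $\rho\in I_0$.
\end{itemize}
The delay $D$, the block sizes, the weights and the thresholds are bounded in
terms of $|S|$, $\Delta$, $\beta$, $\varepsilon$ and the sets $I_k$ alone.
Properties {\rm(a)} and {\rm(b)}, and the ergodicity in {\rm(c)}, persist
under all uniformly small changes of $\beta$, of the thresholds, and of the
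weights within blocks and between adjacent blocks.
\end{theorem}

We first describe the blocks. Each block estimates $\rho$ from the activity
of a population, uses the estimate to enable a suitable lookup table, and
applies the table to delayed copies of the neighboring states. Take $J$ to
contain all the $I_k$ in its interior.

\medskip\noindent\textit{Coins.}
Block $x$ has $n_c$ single cells with $p=1/2$ and $s\equiv1$. Let $\bc_x$ be
the vector of their nodes $c$. We choose $n_c$ and functions
$\psi^k_x(\zeta,\bc)\in S$, for $\zeta\in S^{N(x)}$, with two properties.
\begin{itemize}
\item[(C1)] If the entries of $\bc$ are independent with means in
$[\gamma,1-\gamma]$, then
$|\Pr(\psi^k_x(\zeta,\bc)=\alpha)-P^k_x(\alpha|\zeta)|\le\varepsilon/2$.
\item[(C2)] For each $\alpha$ there is a pattern $\bc^\alpha$ with
$\psi_x^k(\zeta,\bc^\alpha)=\alpha$ for all $k$ and $\zeta$.
\end{itemize}
To do so, split the coins into $i$ groups of size $j$. The vector of their
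parities is within total variation distance $i(1-2\gamma)^j$ of uniform.
Reserve one of its $2^i$ values for each $\alpha$, and distribute the others
in proportion to $P^k_x(\cdot|\zeta)$, up to rounding. Take first $i$ and
then $j$ large.

\medskip\noindent\textit{Constants.}
Put $F=\Delta|S|+n_c$ and $\kappa=2^{-F}/24$, and apply
Lemma~\ref{equalize}. Decrease $\tau$ so that the sets $I_k$ are farther than
$6\tau$ from each other and from the ends of $J$. Let $\mu_*=\min_J\mu$.
Choose $\nu>0$ smaller than $\mu_*/2$ and than every increment
$\mu(\rho+\tau)-\mu(\rho)$ within $J$. Take $p$ from Lemma~\ref{pop} for all
populations. Let $R_*$ bound $|R|$ over all states and polynomials, and put
$\Theta=2(1+FR_*)/\mu_*$.

\medskip\noindent\textit{Meter and banks.}
The block has one population with $s\equiv1$, the \emph{meter}. It also has
one \emph{bank} for each $\bar\rho\in\tau\Z$ within distance $\tau$ of some
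$I_k$ with $k\ge1$. This $k$ is unique, and we call it the index of the bank.
The bank is \emph{tuned} if $|\rho-\bar\rho|<3\tau$, and its populations
carry a polynomial satisfying \eqref{eq} on that interval. If $\rho\in I_k$
with $k\ge1$, at most six banks are tuned, they all have index $k$, and one
of them has $|\rho-\bar\rho|\le\tau$. If $\rho\in I_0$, none is tuned.

Block $y$ will display bits $Y_{y,\alpha}$, $\alpha\in S$. Fix an order on
$S$. We \emph{decode} such a family of bits as the first $\alpha$ whose bit
is $1$, or as the first letter of $S$ if all vanish. Each bank of block $x$
consists of the following populations.
\begin{itemize}
\item Two \emph{vetoes}, with inputs
$\one\{v_{\rm meter}>\mu(\bar\rho+2\tau)\}$ and
$\one\{v_{\rm meter}<\mu(\bar\rho-2\tau)\}$. Their readings $v$ are denoted
$v^+$ and $v^-$.
\item For each $y\in N(x)$ and $\alpha\in S$, a line of $L$ \emph{relays}.
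The first has input $Y_{y,\alpha}$. Each later one has input $\one\{R>1/2\}$,
where $R$ is the reading of its predecessor.
\item The \emph{gates}. Let $r_1,r_2,\ldots$ list the readings $R$ of the
last relays of the bank and the entries of $\bc_x$. There are at most $F$ of
these signals. For each binary word $\pi$ of the same length there is a gate,
whose input is $1$ exactly when
\begin{equation}
\sum_i\bigl[\pi_i(1-r_i)+(1-\pi_i)r_i\bigr]+\Theta(v^++v^-)<\tfrac12 .
\label{gate}
\end{equation}
Its \emph{label} is $\psi_x^k(\zeta,\bc)$, where $k$ is the index of the
bank, $\zeta$ is decoded from the relay part of $\pi$, and $\bc$ is the coin
part.
\end{itemize}
Finally, $Y_{x,\alpha}=1$ exactly when the sum of $R$ over all gates of block
$x$ with label $\alpha$ exceeds $1/2$, and $X_x$ is the letter decoded from
$(Y_{x,\alpha})_{\alpha\in S}$.

Choose $\kappa'$ so that $2\Theta\kappa'<1/4$ and so that $\kappa'$ times the
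number of gates in any block is less than $1/4$. That number does not depend
on $L$. Take $L$ from Lemma~\ref{pop}, and set
\[
D=3L+3 .
\]
Every input is a threshold of an affine function of outputs, and there are
finitely many types of block. We have therefore defined a circuit, which
Lemma~\ref{realize} turns into a symmetric network. Only $K$ and $\eta$
remain free. None of the constants chosen so far depends on them.

Start from any fixed configuration at time $0$. Call block $x$ \emph{good} if
it has no slip during $[0,2D)$ and all its populations work throughout
$[L,2D]$. By Lemma~\ref{pop}, it fails to be good with probability at most
\[
\delta=O(e^{-\Omega(K)}+K\eta),
\]
which can be made arbitrarily small by taking first $K$ large and then $\eta$
small.

\begin{lemma}\label{block}
Let $\rho\in I_k$, $k\ge1$, and let block $x$ be good. Then
$X_x(D)=\psi_x^k(\zeta,\bc_x(D-3))$ for some $\zeta$, and
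\[
X_x(2D)=\psi_x^k\bigl(X_{N(x)}(D),\bc_x(2D-3)\bigr).
\]
\end{lemma}

\begin{proof}
From time $L$ on, the meter reads $\mu(\rho)$ within $\nu$. In a bank that is
not tuned, one veto then has constant input $1$, and so reads at least
$\mu_*/2$ from time $2L$ on. The sum in \eqref{gate} is always at least
$-FR_*$. By the choice of $\Theta$, all gates of this bank have input $0$
from time $2L$ on, and hence $|R|\le\kappa'$ from time $3L$ on. In a bank
with $|\rho-\bar\rho|\le\tau$, both vetoes have input $0$ from time $L$ on,
so $\Theta(v^++v^-)<1/4$ from time $2L$ on.

Let $t\in\{D,2D\}$ and consider a tuned bank. By (W1), its signals at time
$t-3$ are within $\kappa$ of the entries of a binary word $\pi^*$, whose coin
part is $\bc_x(t-3)$. The sum in \eqref{gate} is then within $F\kappa\le1/4$
of the Hamming distance between $\pi$ and $\pi^*$. Hence only the gate
$\pi^*$ can have input $1$ at time $t-3$, and it does have input $1$ if
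$|\rho-\bar\rho|\le\tau$.

At time $t$, the readings of the gates differ from their inputs at time $t-3$
by a total of at most $6\cdot2^F\kappa=1/4$ in the tuned banks, and of less
than $1/4$ in the others. Thus $Y_{x,\alpha}(t)=1$ exactly when a gate with
label $\alpha$ had input $1$ at time $t-3$. It follows that $X_x(t)$ is the
label of the gate $\pi^*$ of some tuned bank. This proves the first claim.

In a tuned bank, induction on $j$ and (W1) show that the $j$th relay of the
line $(y,\alpha)$ reads $Y_{y,\alpha}(D)$ within $\kappa$ at time $D+3j$.
Since $D+3L=2D-3$, for $t=2D$ the relay part of $\pi^*$ decodes to
$X_{N(x)}(D)$.
\end{proof}

A small probability of error does not yet give \eqref{follow}. The blocks
have hidden states, which are correlated through the symmetric couplings, and
conditioning on infinitely many observations might make an error likely. The
next lemma excludes this. Its proof is modeled on that of the Lov\'asz local
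lemma \cite{lll}. We write $\cA_\Lambda=\bigcap_{y\in\Lambda}\cA_y$.

\begin{lemma}\label{decouple}
Let $(\omega_y)_{y\in V}$ be independent, and let every ball of radius $2r_0$
have at most $n_*$ sites. For each $y$, let $\tilde\cA_y$ be an event
determined by $\omega_y$, and $\cA_y$ an event determined by the variables
within distance $r_0$ of $y$. Suppose that
\[
\Pr(\tilde\cA_y)\ge\gamma_*>0,\qquad
\Pr(\cA_y\triangle\tilde\cA_y)\le\delta,\qquad
\delta_*:=2n_*\delta\,(2/\gamma_*)^{2n_*}\le\gamma_*/2 .
\]
Then, for every finite $\Lambda$ and $x\notin\Lambda$, we have
$\Pr(\cA_\Lambda)>0$ and
$|\Pr(\cA_x|\cA_\Lambda)-\Pr(\tilde\cA_x)|\le\delta_*$.
\end{lemma}

\begin{proof}
We use induction on $|\Lambda|$, the empty set being clear. The induction
hypothesis and the chain rule give
\begin{equation}
\Pr(\cA_{\Lambda'}|\cA_{\Lambda''})\ge(\gamma_*/2)^{|\Lambda'|}
\quad\text{for disjoint }\Lambda',\Lambda''\subset\Lambda .
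\label{chain}
\end{equation}
Let $\Lambda_1$ be the set of sites of $\Lambda$ within distance $r_0$ of
$x$, and $\Lambda_2=\Lambda\setminus\Lambda_1$. For any $y$, the event
$\cA_y\triangle\tilde\cA_y$ is independent of the family of events $\cA_{y'}$
with $y'$ farther than $2r_0$ from $y$. Applying \eqref{chain} to the at most
$n_*$ other sites of $\Lambda_2$, we obtain
\[
\Pr(\cA_y\triangle\tilde\cA_y\,|\,\cA_{\Lambda_2})\le
\delta':=\delta\,(2/\gamma_*)^{n_*}.
\]
The event $\tilde\cA_x$ is independent of
$\tilde\cA_{\Lambda_1}\cap\cA_{\Lambda_2}$. Replace $\cA_y$ by $\tilde\cA_y$
on $\Lambda_1\cup\{x\}$, factorize, and undo the replacement on $\Lambda_1$.
This gives
\[
\bigl|\Pr(\cA_x\cap\cA_{\Lambda_1}|\cA_{\Lambda_2})
-\Pr(\tilde\cA_x)\Pr(\cA_{\Lambda_1}|\cA_{\Lambda_2})\bigr|\le2n_*\delta' .
\]
Divide by $\Pr(\cA_{\Lambda_1}|\cA_{\Lambda_2})\ge(\gamma_*/2)^{n_*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
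(a) Consider the step from $X(t)$ to $X(t+D)$, and condition on the entire
history of the nodes up to time $t-D$. This history determines all earlier
terms of the sequence. By the Markov and tower properties, it suffices to
start from an arbitrary fixed configuration at time $0$ and to bound the
conditional law of $X_x(2D)$ given $X(D)$ and $(X_y(2D))_{y\ne x}$.

Let $\omega_y$ be the noise of block $y$ during $[0,2D)$. Run block $y$ by
itself under the ideal rules with this noise, freezing the inputs of its
first relays at their values at time $0$. Let $\tilde X_y$ be its letter at
time $D$, and let $\tilde\bc_y$ and $\tilde\bc'_y$ be its coins at times
$D-3$ and $2D-3$. These are functions of $\omega_y$ alone.

Under the ideal rules, an input needs three steps to reach the outputs of a
cell. A signal entering a line thus needs $3L+3=D$ steps to reach the outputs
of a gate, so the freezing has no effect on the letter at time $D$.
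Consequently, if block $y$ is good,
\begin{equation}
X_y(D)=\tilde X_y,\qquad \bc_y(D-3)=\tilde\bc_y,\qquad
\bc_y(2D-3)=\tilde\bc'_y .
\label{iso}
\end{equation}

Fix a finite set $\Lambda'\ni x$ and a finite set $\Lambda$ containing
$\Lambda'$ and all $N(y)$, $y\in\Lambda'$. Fix $\zeta\in S^\Lambda$ and
$\zeta'\in S^{\Lambda'}$. For $y\in\Lambda'$ put
$\tilde Z_y=\psi_y^k(\zeta_{N(y)},\tilde\bc'_y)$. Let $Z_y=X_y(2D)$ if $X(D)$
agrees with $\zeta$ on $N(y)$, and $Z_y=\tilde Z_y$ otherwise. Define
\[
\cA_y=\{X_y(D)=\zeta_y,\ Z_y=\zeta'_y\},\qquad
\tilde\cA_y=\{\tilde X_y=\zeta_y,\ \tilde Z_y=\zeta'_y\}.
\]
For $y\in\Lambda\setminus\Lambda'$ omit the second conditions, and for
$y\notin\Lambda$ omit both. Then $\cA_\Lambda$ is exactly the event that
$X(D)=\zeta$ on $\Lambda$ and $X(2D)=\zeta'$ on $\Lambda'$.

We check the hypotheses of Lemma~\ref{decouple}. Influence travels at most
one block per step, so we may take $r_0=2D$. By \eqref{iso} and
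Lemma~\ref{block}, the events $\cA_y$ and $\tilde\cA_y$ coincide when block
$y$ is good. By (F3), with probability at least $\gamma^{2n_c}$ the vectors
$\tilde\bc_y$ and $\tilde\bc'_y$ are the patterns of (C2) for the required
letters. If the block is also good, Lemma~\ref{block} shows that
$\tilde\cA_y$ occurs. For small $\delta$ we may therefore take
$\gamma_*=\gamma^{2n_c}/2$. Neither $\gamma_*$ nor $n_*$ depends on $K$ or
$\eta$, so $\delta_*$ can be made as small as we wish.

Apply Lemma~\ref{decouple} at $x$, conditioning on
$\cA_{\Lambda\setminus\{x\}}$, once as above and once with the second
condition at $x$ omitted. The quotient of the two estimates shows that
\[
\Pr\bigl(X_x(2D)=\zeta'_x\bigm|X(D)=\zeta\text{ on }\Lambda,\
X(2D)=\zeta'\text{ on }\Lambda'\setminus\{x\}\bigr)
\]
is within $4\delta_*/\gamma_*$ of
$\Pr(\tilde Z_x=\zeta'_x\,|\,\tilde X_x=\zeta_x)$. The letter $\tilde X_x$ is
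determined by the noise before time $D$. Given that noise, the entries of
$\tilde\bc'_x$ are independent, and their means lie in $[\gamma,1-\gamma]$ by
(F3), since $D-3\ge5$. By (C1), the last probability is within
$\varepsilon/2$ of $P_x^k(\zeta'_x|\zeta)$. Make
$4\delta_*/\gamma_*\le\varepsilon/2$, and let $\Lambda'$ and $\Lambda$
increase to $V$. Martingale convergence gives \eqref{follow}.

(b) Start from any configuration at time $-2D$. Use the ideal rules at
negative times, feeding the first relays the bits $\one\{\xi_y=\alpha\}$ in
place of $Y_{y,\alpha}$. The resulting law at time $0$ is the required
initial law, and from then on we use \eqref{dyn}. Lemmas~\ref{pop}
and~\ref{block} apply to this process, with $X(t)$ read as $\xi$ when it is
fed to the lines at a time $t<0$, because their proofs do not depend on where
the inputs of the lines come from.

For $t\ge0$, the proof of (a), started at time $t-D$, treats the step from
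$X(t)$ to $X(t+D)$. For the step from $\xi$ to $X(t)$ with $0\le t<D$, start
at time $t-2D$ and apply Lemma~\ref{decouple} to
$\cA_y=\{X_y(t)=\zeta'_y\}$ and
$\tilde\cA_y=\{\psi_y^k(\xi_{N(y)},\tilde\bc'_y)=\zeta'_y\}$. Then use (C1)
as before.

(c) Making the same choices at every site gives a translation invariant
network. Let $\rho\in I_0$, and run two copies from arbitrary configurations
with the same noise, for $K\ge2L(L+2)$ steps. Except with probability
$O(Ke^{-\Omega(K)}+K^2\eta)$, block $x$ and its neighbors have no slips, and
all their populations work throughout $[L,K]$ in both copies.

No bank is tuned. On the event just described, the argument of
Lemma~\ref{block} shows that the inputs of the vetoes are constants
determined by $\rho$ from time $L$ on, that the gates have input $0$ from
time $2L$ on, and that the bits $Y$ of these blocks vanish from time $3L$ on.
By (W3), the $j$th relays of block $x$ have input $0$ from time $(j+2)L$ on.
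Hence each cell of block $x$ has the same input in both copies during
$[K/2,K]$. By (F2), the probability that the copies differ in block $x$ at
time $K$ is at most some
$\epsilon_K=O(Ke^{-\Omega(K)}+K^2\eta)$, uniformly in the initial states.

The copies can differ there only if they initially differed within distance
$K$ of $x$. By translation invariance, this ball has at most $(2K+1)^\Delta$
sites. Take $K$ large and then $\eta$ small, so that
$(2K+1)^\Delta\epsilon_K\le1/2$. The supremum over blocks of the probability
of disagreement is then at least halved every $K$ steps. A stationary law
exists by compactness, and starting one copy from it proves ergodicity.

All constants depend only on the quantities listed in the theorem. The proofs
used only \eqref{close} and the range of the couplings. Applying
Lemma~\ref{realize} with $\eta/2$ leaves room for the stated perturbations.
\end{proof}

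When $V$ is a single site, the theorem concerns finite networks. Observed
every $D$ steps, a finite network with static symmetric weights can wander
among finitely many collective states with any prescribed transition
probabilities, up to an error $\varepsilon$. It can, for example, hold its
state on $I_1$, tour the states cyclically on $I_2$, and hop among them at
random on $I_3$. By Proposition~\ref{ends}, neither $\rho=1$ nor single--node
updating could be included in the theorem.

On infinite lattices, property \eqref{follow} gives true phase transitions.

\begin{corollary}\label{chain1d}
Let $\beta>0$ and let $I_0,I_1$ be disjoint compact subsets of $(0,1)$. There
is an Ising model on $\Z$, with periodic finite--range pair couplings and
periodic fields, whose dynamics \eqref{dyn} is ergodic for all $\rho\in I_0$
and has at least two stationary laws for all $\rho\in I_1$.
\end{corollary}

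\begin{proof}
We use the theorem of G\'acs \cite[Section 2.5]{gacs}. It provides a
deterministic nearest--neighbor automaton on $\Z$, a function
$\mathrm{bit}:S\to\{0,1\}$, configurations $\xi_0,\xi_1$ and an
$\varepsilon>0$ with the following property. Suppose that a random evolution
starts from $\xi_i$ and that at each step, given the past, it violates the
rule at any $j$ specified sites with probability at most $\varepsilon^j$.
Then $\Pr(\mathrm{bit}(X^n_x)=i)\geq2/3$ for all $x$ and $n$.

Apply Theorem~\ref{main} to this automaton, and place the blocks
consecutively on $\Z$. Part (c) gives ergodicity on $I_0$. For $\rho\in I_1$
and $i=0,1$, part (b) gives an initial law with
$\Pr(\mathrm{bit}(X_0(t))=i)\ge2/3$ for every $t\ge0$. The state space is
compact and the dynamics is Feller, so any weak limit point of the
time--averaged laws is stationary. It satisfies the same inequality, because
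the event involves finitely many nodes. The stationary laws obtained for
$i=0$ and $i=1$ are therefore different.
\end{proof}

Interlacing $I_0$ and $I_1$ gives any prescribed finite number of
alternations. The energy and the temperature are the same throughout, and the
chain has a unique Gibbs state.

\begin{corollary}\label{clock}
Let $\beta>0$, let $T\ge2$ be an integer and let $I_1\subset(0,1)$ be
compact. There are an Ising model on $\Z^2$, with periodic finite--range pair
couplings and periodic fields, an integer $D$ and block observables
$X_x\in\Z/T\Z$ such that, for each $\rho\in I_1$ and a suitable initial law,
\[
\Pr\bigl(X_x(t)\equiv\lfloor t/D\rfloor\bmod T\bigr)\ge0.9
\quad\text{for all $x$ and all $t\ge0$.}
\]
\end{corollary}

\begin{proof}
Consider the rule that takes the majority value among a site and its northern
and eastern neighbors, or the value of the site if there is no majority, and
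adds $1$ modulo $T$. Apply Theorem~\ref{main}(b) with $\xi\equiv-1$. Arrange
the blocks as squares, adding isolated nodes if necessary.

Along each of the $D$ sequences, a site can show the wrong value only if it
violates the rule, or if at least two of its three predecessors were wrong.
Any $j$ specified space--time points are all violations with probability at
most $\varepsilon^j$. Toom's stability theorem \cite{toom} says that, under
these conditions and with no wrong site initially, the probability of being
wrong tends to $0$ with $\varepsilon$, uniformly in space and time.
\end{proof}

\section{Discussion}

We have shown that random partial synchronization is by itself enough to make
symmetric networks universal. The control by $\rho$ that was observed in
\cite{marro} for depressing synapses needs neither depression nor asymmetry,
and it can be prescribed freely on finitely many disjoint compact sets in
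$(0,1)$. A theory that restricts the behavior of partly--synchronized
networks must therefore use more than the symmetry and locality of the
weights. There is no conflict with the insensitivity to $\rho$ reported in
\cite{marro} for Hebbian weights with few patterns, which form a much smaller
class.

The closest earlier results rely on other resources. R\'{\i}os Wilson and
Theyssier \cite{rios}, continuing work of Goles and collaborators, obtain
universality of symmetric automata networks under deterministic update
schedules that are designed along with the network. Here all nodes are
selected in the same memoryless way, at positive temperature. Machado, Zhuang,
Yao and Zaletel \cite{machado} implement automata by periodically driven
oscillators in order to import the theorems of Toom and G\'acs, and they
support the required error bounds numerically. Stahl, Lake and Khemani
\cite{stahl} prove that time--periodic Hamiltonians simulate discrete--time
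automata, and that static Hamiltonians coupled to two baths at different
temperatures simulate continuous--time ones. Their general constructions have
a much smaller overhead than ours, and they use multi--spin interactions.
Theorem~\ref{main} needs only a static pair interaction and one temperature.
Its only drive is that some nodes happen to be updated in the same step.

Transitions in the degree of synchronization have been observed numerically
in cellular automata \cite{fates} and in an Ising chain at zero temperature
\cite{radicchi}, where they involve absorbing states. The chains of
Corollary~\ref{chain1d} have no absorbing states. Marsan, Sablik and
T\"orm\"a \cite{marsan} used the automaton of G\'acs to obtain two ergodicity
transitions as the noise rate of an automaton is varied. The use of Toom's
rule to stabilize oscillations goes back to \cite{bennett}.

Several of our tools are classical. The use of populations to obtain
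reliability is due to von Neumann \cite{neumann}, decreasing weights are a
standard way to direct a signal through a symmetric network \cite{orponen},
and Lemma~\ref{equalize} is an instance of inverse filtering. A hierarchy of
decreasing weights cannot close into a loop. The triangle in \eqref{ideal}
removes that obstacle, because it lets a weak coupling control a strong one.

The construction has clear limitations. It uses thresholds and large blocks,
its weights span many orders of magnitude, and its constants are not uniform
as $\rho$ approaches $0$ or $1$. The network runs $D$ interleaved
realizations of the automaton, one for each residue of time modulo $D$. We do
not know whether universality holds with nearest--neighbor couplings on a
lattice, or with weights of comparable size, or how strong the one--way effect
is in typical frustrated networks.

\end{document}
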